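\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathsf C}
\newcommand{\cE}{\mathcal E}
\newcommand{\bw}{\bar\omega}
\newcommand{\Eup}{\overline E}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Weight-Spectrum Converse for the Error Exponent of Linear Block Codes over the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An upper bound on the maximum likelihood (ML) error exponent of an individual linear code over the $q$-ary erasure channel is derived from the number of its codewords of any one weight. It is a converse to the spectral lower bound of Paolini and Liva, and it shows that their bound is exact under an explicit low-noise condition. The converse is the best possible function of one weight and its multiplicity, for relative weights up to $1-q^{-\epsilon}$, where $\epsilon$ is the erasure probability. For a family of spectral shapes indexed by convex functions, it gives the largest exponent compatible with the whole shape, at every $\epsilon$. As an application, the best error exponent of binary linear codes is determined on an interval below the critical erasure probability, at every rate. At rate $1/2$, linear random codes are optimal among linear codes for $\epsilon\ge0.231$, whereas the sphere-packing bound shows this only for $\epsilon\ge1/3$.
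\end{abstract}

\section{Introduction}

This paper bounds how far the error exponent of a linear code over the erasure channel can exceed the value guaranteed by its weight spectrum. Starting from the union bound of \cite{Di,Liva}, Paolini and Liva \cite{PL} showed that an ensemble with weight spectral shape $G$ has ML error exponent at least an explicit function $E_G(\epsilon)$. We supply a bound in the opposite direction. If a linear code of length $n$ has $e^{\gamma n}$ words of weight $\omega n$, then its exponent is at most
\begin{equation}\label{eq:V}
V(\omega,\gamma)=\max_{0\le\rho\le1}\ \rho\Big(\omega\ln\frac1{\theta_\rho}-\gamma\Big)
\end{equation}
plus $O(n^{-1/6})$, where
\begin{equation}\label{eq:theta}
\theta_\rho=\frac{(1-\epsilon+\epsilon q^\rho)^{1/\rho}-1}{q-1},\qquad
\theta_0=\frac{q^\epsilon-1}{q-1}.
\end{equation}
The bound concerns the spectrum of an individual code. It fails in general for an ensemble average.

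The closest earlier result is an inequality of Samorodnitsky \cite{Sam}, in the sharpened form of \cite{HSS}; see \cite{AH,KH} for $q$-ary versions and recent applications. It bounds the exponent by $\max\{0,\omega\ln(1/\theta_0)-\gamma\}$. Whenever this quantity is positive, \eqref{eq:V} is strictly smaller. Our proof borrows the coordinate-by-coordinate induction behind that inequality. The new difficulty is that, in the range relevant to exponents, the weight enumerator is dominated by the zero word, so the induction has to be confined to a single weight. Other lower bounds on the error probability rest on pairs of codewords \cite{CM,BM}; on the erasure channel, \cite{Laz} uses biweight enumerators. For the binary symmetric channel, Barg and McGregor \cite{BM} and Burnashev \cite{Bur} combined bounds of this type with spectrum estimates \cite{KL,Lit} to determine the reliability function on an interval below the critical rate.

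We give two constructions attaining \eqref{eq:V}. The first works at any prescribed weight $\omega\le1-q^{-\epsilon}$. The second realizes an entire prescribed shape from an infinite-dimensional family, and is optimal for that shape at all $\epsilon$ simultaneously. We also obtain a condition under which the bound of \cite{PL} is exact. Finally, following the strategy of \cite{BM}, we show that the exponent computed in \cite{PL} for binary linear random parity-check codes cannot be exceeded by any binary linear code on an interval where it lies strictly below the sphere-packing bound.

\section{Preliminaries}

Fix a prime power $q$ and an erasure probability $\epsilon\in(0,1)$. Logarithms are natural. Let $\C\subseteq\F_q^n$ be a linear code with $A_w$ words of weight $w$. For a set $S$ of coordinates, let $N(S)$ be the dimension of the subcode supported in $S$. If $\cE$ is the set of erased coordinates, the ML block error probability is $P_B(\C,\epsilon)=\Pr\{N(\cE)\ge1\}$. The bound of \cite{Di,Liva} and its plain relaxation read
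\begin{align}
P_B(\C,\epsilon)&\le\E\min\Big\{1,\frac1{q-1}\sum_{w\ge1}A_w\frac{\binom{|\cE|}{w}}{\binom nw}\Big\}\label{eq:Di}\\
&\le\sum_{w\ge1}A_w\epsilon^w.\label{eq:union}
\end{align}
The function $E_G$ of \cite{PL} is the exponential evaluation of \eqref{eq:Di}.

Put $\bw=1-1/q$ and
\begin{align*}
h(x)&=-x\ln x-(1-x)\ln(1-x)+x\ln(q-1),\\
\mu(\theta)&=\frac{(q-1)\theta}{1+(q-1)\theta},\qquad p=\frac{q\epsilon}{1+(q-1)\epsilon}.
\end{align*}
We shall use the identity
\begin{equation}\label{eq:leg}
\max_{0\le x\le1}\,[h(x)+x\ln\theta]=\ln(1+(q-1)\theta),
\end{equation}
where the maximum is attained at $x=\mu(\theta)$. By the power mean inequality, $\theta_\rho$ increases continuously from $\theta_0$ to $\theta_1=\epsilon$.

\begin{lemma}\label{lem:two}
If $0<\rho\le1$ and $0\le a\le b\le qa$, then
\[
\big((1-\theta_\rho)a+\theta_\rho b\big)^\rho\le(1-\epsilon)a^\rho+\epsilon b^\rho .
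\]
\end{lemma}
\begin{IEEEproof}
The function $y\mapsto(1-\epsilon+\epsilon y^\rho)^{1/\rho}$ is concave. It agrees with $1-\theta_\rho+\theta_\rho y$ at $y=1$ and at $y=q$.
\end{IEEEproof}

\begin{lemma}\label{lem:conc}
The function $g(\rho)=\rho\ln(1/\theta_\rho)$ is concave on $[0,1]$. Moreover, $g'(1)=\ln(1/\epsilon)-c>0$, where
\begin{equation}\label{eq:c}
c=\frac{p\ln q-\ln(1+(q-1)\epsilon)}{\mu(\epsilon)}<\frac{q\ln q}{q-1}-1 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $L(\rho)=\ln(1-\epsilon+\epsilon q^\rho)$, $y=L/\rho$ and $k(y)=\ln\frac{q-1}{e^y-1}$, so that $g=\rho k(y)$. Then
\begin{align*}
g'&=k(y)+k'(y)(L'-y),\\
g''&=k''(y)(L'-y)^2/\rho+k'(y)L''.
\end{align*}
Since $k''=-k'/(e^y-1)>0$, concavity amounts to
\begin{equation}\label{eq:need}
(L'-y)^2\le\rho(e^y-1)L''.
\end{equation}
With $p_\rho=\epsilon q^\rho e^{-L}$ we have $L'=p_\rho\ln q$ and $L''=p_\rho(1-p_\rho)\ln^2q$. Convexity of $L$ gives $\epsilon\ln q\le y\le L'$, so the left side of \eqref{eq:need} is at most $(p_\rho-\epsilon)^2\ln^2q$. Also, $\rho(e^y-1)\ge e^{\rho y}-1=(p_\rho-\epsilon)/(1-p_\rho)$, so the right side is at least $p_\rho(p_\rho-\epsilon)\ln^2q$. This proves \eqref{eq:need}.

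Write $\mu=\mu(\epsilon)$. At $\rho=1$ we have $k'(y)=-1/\mu$, which gives the value of $g'(1)$. By \eqref{eq:leg} and $p=\mu/\bw$, we get $\mu g'(1)=h(\mu)-(\mu/\bw)h(\bw)$. This is positive because $h$ is strictly concave. The inequality in \eqref{eq:c} follows from $\ln(1+(q-1)\epsilon)=-\ln(1-\mu)>\mu$.
\end{IEEEproof}

The tangent at $\rho=1$ gives $g(\rho)\le\rho\ln(1/\epsilon)+(1-\rho)c$. Hence
\begin{equation}\label{eq:Vsimple}
V(\omega,\gamma)\le\max\{\omega\ln(1/\epsilon)-\gamma,\ c\,\omega\}.
\end{equation}

\section{Main Results}

The converse is proved in Theorem~\ref{thm:main}. Theorem~\ref{thm:point} shows that it is sharp at a single weight, and Theorem~\ref{thm:shape} that it is sharp for a family of entire spectral shapes.

\begin{thm}\label{thm:main}
There is a constant $K$, depending only on $q$ and $\epsilon$, such that for every linear code $\C\subseteq\F_q^n$ and every $w\ge1$ with $A_w\ge1$,
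\[
-\frac1n\ln P_B(\C,\epsilon)\le V\Big(\frac wn,\frac{\ln A_w}{n}\Big)+Kn^{-1/6}.
\]
\end{thm}

\begin{IEEEproof}
Since $P_B\ge\epsilon^n$, we may assume that $n$ is large. There are three steps. We first smooth the claimed inequality. We then attach a score to each partially exposed erasure pattern, coset of $\C$, and target weight. Finally, we show that a large maximum score could be increased by exposing one more coordinate. Implied constants depend only on $q$ and $\epsilon$. Set
\begin{gather*}
\delta=n^{-1/6},\qquad \eta=n^{-1/5},\qquad \beta=n^{2/3},\\
d=\lceil\eta^{-1}\ln n\rceil,\qquad \Delta=2\sqrt{\beta n\ln q}.
\end{gather*}

\subsubsection{Smoothing}
For $\kappa\ge1$ let $\ell(\kappa)=\kappa g(1/\kappa)=\ln(1/\theta_{1/\kappa})$. This function is nondecreasing. By Lemma~\ref{lem:conc} it is concave with $\ell'(1)=c$, so it is $c$-Lipschitz. For $w\ge0$ and real $z$ define
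\[
\Gamma(w,z)=\max_{\kappa\ge1}\big[w\ell(\kappa)-\kappa z-\beta(\kappa-1)^2\big].
\]
Let $\kappa$ be the maximizer at $(w,z)$. At any other $\kappa'\ge1$ the bracket is smaller by at least $\beta(\kappa'-\kappa)^2$. Therefore, for all $w'\ge0$ and $z'$,
\begin{align}
0&\le\Gamma(w',z')-\Gamma(w,z)-(w'-w)\ell(\kappa)+\kappa(z'-z)\notag\\
&\le\frac{(c|w'-w|+|z'-z|)^2}{4\beta}.\label{eq:smooth}
\end{align}
The function $\Gamma$ decreases in $z$, and the choice $\kappa=1$ shows that
\begin{equation}\label{eq:k1}
e^{-\Gamma(w,z)}\le\epsilon^we^z.
\end{equation}

\subsubsection{Defining the score}
A \emph{state} is a string $\sigma\in\{0,1\}^j$, $0\le j\le n$. It specifies which of the first $j$ coordinates are erased, with $1$ standing for an erasure. Let
\[
P(\sigma)=\Pr\{N(\cE)\ge1\mid\sigma\}.
\]
Only states with $P(\sigma)>0$ are admitted. For these, put
\[
z(\sigma)=-\ln P(\sigma)-\delta(n-j)-\Delta .
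\]
Write $|v|_j$ for the weight of $v\in\F_q^n$ on the coordinates $j+1,\dots,n$. For a coset $D$ of $\C$, define
\[
a(\sigma,D,w)=\epsilon^{-w}\!\!\sum_{\substack{v\in D\\|v|_j=w}}\!\!
\Pr\{\supp v\subseteq\cE,\ N(\cE)\ge1\mid\sigma\}.
\]
For $w_0\in\{0,\dots,n\}$, the \emph{score} is
\[
Z(\sigma,D,w_0)=\sum_{w=0}^{n}a(\sigma,D,w)\,e^{-\Gamma(w,z(\sigma))-\eta|w-w_0|}.
\]

We claim that every score is at most $n$. This implies the theorem. Indeed, for the empty state and $w\ge1$ we have $a(\emptyset,\C,w)=A_w$. Taking $w_0=w$ gives $\ln A_w\le\ln n+\Gamma(w,z(\emptyset))$. Hence, for some $\kappa\ge1$,
\[
z(\emptyset)\le\frac{w\ell(\kappa)-\ln A_w}{\kappa}+\ln n,
\]
and it remains to note that $\delta n+\Delta+\ln n=O(n^{5/6})$.

\subsubsection{Bounding the maximum score}
Let $(\sigma,D,w_0)$ have the largest score $Z$, and suppose that $Z>n$. If $j=n$, then $P(\sigma)=1$, only $w=0$ contributes, and $\Gamma(0,-\Delta)\ge\Delta^2/(4\beta)=n\ln q$. This would give $Z\le1$, so $j<n$.

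Let $i=j+1$ and $z=z(\sigma)$. Let $\kappa=1/\rho$ be the maximizer in $\Gamma(w_0,z)$, and put $\theta=\theta_\rho$. Write
\[
\psi(w,z')=e^{-\Gamma(w,z')-\eta|w-w_0|}.
\]
Since $d^2/\beta=o(\eta)$, \eqref{eq:smooth} shows that, for $w\ge0$ with $|w-w_0|\le d$ and for $|z'-z|=O(\ln n)$,
\begin{align}
\psi(w+1,z)&=(1+O(\eta))\,\theta\,\psi(w,z),\label{eq:shiftw}\\
\psi(w,z')&=(1+O(\eta))\,e^{\kappa(z'-z)}\psi(w,z).\label{eq:shiftz}
\end{align}

For $\alpha\in\F_q$ let
\begin{multline*}
b_\alpha(w)=\epsilon^{-w}\!\!\sum_{\substack{v\in D,\ v_i=\alpha\\|v|_i=w}}\!\!
\Pr\{\supp v\setminus\{i\}\subseteq\cE,\\[-3mm]
N(\cE\setminus\{i\})\ge1\mid\sigma\},
\end{multline*}
with $b_\alpha(w)=0$ for $w<0$. The events in this sum do not depend on whether $i$ is erased. Splitting according to whether $N(\cE\setminus\{i\})\ge1$, we obtain
\[
a(\sigma,D,w)=b_0(w)+\sum_{\alpha\ne0}b_\alpha(w-1)+R(w).
\]
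Here $R(w)$ collects the patterns with $N(\cE\setminus\{i\})=0$ and $N(\cE)=1$. Such a pattern supports at most $q$ vectors of $D$, so $\sum_w\epsilon^wR(w)\le qP(\sigma)$. By \eqref{eq:k1}, the terms $R(w)$ contribute at most $q<qZ/n$ to the score.

The terms with $w\ge w_0+d$ contribute at most $e^{-\eta d}Z\le Z/n$. Otherwise, replacing $w_0$ by $w_0+d$, which multiplies them by $e^{\eta d}$, would increase the score. The same holds for the terms with $w\le w_0-d$. Put
\[
B_\alpha=\sum_{|w-w_0|\le d}b_\alpha(w)\psi(w,z),
\]
and let $M=\max_\alpha B_\alpha$ and $T=\sum_\alpha B_\alpha$. Then $M\le T\le qM$, and \eqref{eq:shiftw} yields
\begin{align}
Z&\le(1+O(\eta))\Big(B_0+\theta\sum_{\alpha\ne0}B_\alpha\Big)\notag\\
&\le(1+O(\eta))\big((1-\theta)M+\theta T\big).\label{eq:parent}
\end{align}
In particular $M>0$, so both extensions $\sigma0$ and $\sigma1$ are admitted states. With $\mathbf e_i$ the $i$th unit vector,
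\begin{align*}
a(\sigma0,D-\alpha\mathbf e_i,w)&=b_\alpha(w),\\
a(\sigma1,D,w)&\ge\sum\nolimits_\alpha b_\alpha(w).
\end{align*}

For $t\in\{0,1\}$ let $y_t=P(\sigma t)/P(\sigma)+1/n$. Then
\begin{equation}\label{eq:avg}
(1-\epsilon)y_0+\epsilon y_1=1+1/n .
\end{equation}
Furthermore, $z(\sigma t)\ge z+\delta-\ln y_t$ and $|\ln y_t|=O(\ln n)$. No score of $\sigma0$ or $\sigma1$ exceeds $Z$. Since $\psi$ increases in its second argument, \eqref{eq:shiftz} gives
\begin{align*}
Z&\ge(1-O(\eta))(e^\delta/y_0)^\kappa M,\\
Z&\ge(1-O(\eta))(e^\delta/y_1)^\kappa T.
\end{align*}
We solve for $y_0$ and $y_1$, and then apply \eqref{eq:avg}, Lemma~\ref{lem:two} and \eqref{eq:parent}:
\begin{align*}
1+\frac1n&\ge(1-O(\eta))\,e^\delta\,\frac{(1-\epsilon)M^\rho+\epsilon T^\rho}{Z^\rho}\\
&\ge(1-O(\eta))\,e^\delta .
\end{align*}
This is impossible for large $n$, because $\eta=o(\delta)$. The claim follows.
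\end{IEEEproof}

For a spectral shape $G$, define
\[
\Eup_G(\epsilon)=\inf\{V(\omega,G(\omega)):0<\omega<\bw,\ G(\omega)>0\}.
\]
We say that a sequence of codes \emph{attains} $G$ if, for every $\omega$ in this range, there are weights $w_n$ with $w_n/n\to\omega$ and $\frac1n\ln A_{w_n}\to G(\omega)$. By Theorem~\ref{thm:main} and the continuity of $V$, every such sequence satisfies
\begin{equation}\label{eq:conv}
\limsup_{n\to\infty}-\frac1n\ln P_B(\C_n,\epsilon)\le\Eup_G(\epsilon).
\end{equation}

\begin{remark}\label{rem:ens}
The bound \eqref{eq:conv} also holds for the average error probability of an ensemble, provided that for each such $\omega$ a code from the ensemble has $A_{w_n}\ge e^{nG(\omega)-o(n)}$ with probability $e^{-o(n)}$. Some condition of this kind is needed. The ensemble that equals $\F_q^n$ with probability $q^{-(1-r)n}$, and $\{0\}$ otherwise, has the same average weight enumerator as linear random parity-check codes of rate $r$. Yet its exponent is $(1-r)\ln q$ for every $\epsilon$.
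\end{remark}

The next statement identifies a range in which the bound of \cite{PL} leaves no room for improvement.

\begin{corollary}\label{cor:exact}
Let $\C\ne\{0\}$ and let $w\ge1$ maximize $A_w\epsilon^w$. If $A_w\epsilon^w\le e^{-cw}$, then \eqref{eq:Di} and \eqref{eq:union} exceed $P_B(\C,\epsilon)$ by a factor of at most $e^{O(n^{5/6})}$. In particular, if $A_w\le\theta^{-w}$ for all $w$, this conclusion holds whenever $\epsilon\le e\,q^{-q/(q-1)}\theta$. For $q=2$ the condition is $\epsilon\le e\theta/4$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:main} and \eqref{eq:Vsimple} give
\begin{equation}\label{eq:min}
P_B(\C,\epsilon)\ge e^{-Kn^{5/6}}\min\{A_w\epsilon^w,e^{-cw}\}
\end{equation}
for every $w\ge1$, while \eqref{eq:union} is at most $n\max_{w\ge1}A_w\epsilon^w$. The second assertion follows from \eqref{eq:c}.
\end{IEEEproof}

We turn to sharpness. For $\gamma\ge\omega\ln(1/\theta_0)$ we have $V(\omega,\gamma)=0$, so only smaller $\gamma$ need to be considered.

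\begin{thm}\label{thm:point}
Let $0<\omega\le1-q^{-\epsilon}$ and $0<\gamma<\omega\ln(1/\theta_0)$. There are linear codes $\C_n\subseteq\F_q^n$ with $\frac1n\ln A_{\lfloor\omega n\rfloor}\to\gamma$ and $-\frac1n\ln P_B(\C_n,\epsilon)\to V(\omega,\gamma)$.
\end{thm}
\begin{IEEEproof}
Here $V(\omega,\gamma)>0$, so the maximum in \eqref{eq:V} is attained at some $\rho>0$. Let $x=\mu(\theta_\rho)$ and $u=\omega/x$. Since $x\ge\mu(\theta_0)=1-q^{-\epsilon}$, we have $u\le1$. Define $s$ by $s\ln q=uh(x)-\gamma$. By \eqref{eq:leg},
\[
\rho s\ln q-u\ln(1-\epsilon+\epsilon q^\rho)=V(\omega,\gamma),
\]
so $s>0$. Take $m=\lceil sn\rceil$ independent uniform parity checks on $n'=\lfloor un\rfloor$ coordinates, and set the other coordinates to zero. The mean of $A_{\lfloor\omega n\rfloor}$ is $e^{\gamma n+o(n)}$, and its variance is at most $q-1$ times its mean. If $Y$ is the number of erasures among the $n'$ coordinates, Gallager's argument \cite{Gal} gives
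\begin{equation}\label{eq:gal}
\E P_B\le\E\min\{1,q^{Y-m}\}\le q^{-\rho m}(1-\epsilon+\epsilon q^\rho)^{n'}.
\end{equation}
The right side is at most $e^{-nV(\omega,\gamma)}$. The inequalities of Chebyshev and Markov now yield codes with the required multiplicity and with exponent at least $V(\omega,\gamma)$. Theorem~\ref{thm:main} gives equality.
\end{IEEEproof}

To prescribe an entire shape, call $s:[0,1]\to(0,1)$ a \emph{profile} if it is convex and $0\le s(u')-s(u)<u'-u$ whenever $u<u'$. Put $r=1-s(1)$ and
\begin{equation}\label{eq:Gs}
G_s(\omega)=\max_{\omega\le u\le1}\big[uh(\omega/u)-s(u)\ln q\big],
\end{equation}
with $G_s(0)=-s(0)\ln q$. The bracket is jointly concave, and $G_s$ is concave and continuous. Its maximum is $G_s(\bw)=r\ln q$, so it has a unique zero $\omega_0$ in $(0,\bw)$. A constant profile gives the shape of linear random codes. By \eqref{eq:leg}, for $0<\theta\le1$,
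\begin{align}
\Lambda(\theta)&:=\max_{0\le\omega\le\bw}[G_s(\omega)+\omega\ln\theta]\notag\\
&=\max_{0\le u\le1}[u\ln(1+(q-1)\theta)-s(u)\ln q].\label{eq:Lam}
\end{align}

\begin{thm}\label{thm:shape}
For every profile $s$ there are linear codes $\C_n\subseteq\F_q^n$, with rate tending to $r$ and relative minimum distance tending to $\omega_0$, that attain $G_s$ and satisfy
\[
\lim_{n\to\infty}-\frac1n\ln P_B(\C_n,\epsilon)=\Eup_{G_s}(\epsilon)\quad\text{for all }\epsilon\in(0,1).
\]
Thus $\Eup_{G_s}$ is the largest error exponent of linear codes attaining $G_s$.
\end{thm}

\begin{IEEEproof}
\emph{1) Construction.} Choose integers $0=n_0<n_1<\dots<n_J=n$ with gaps in $[\sqrt n,2\sqrt n]$, and let $m_j=\lceil ns(n_j/n)\rceil$. Form a parity-check matrix with $m_J$ rows. Its columns with index in $(n_{j-1},n_j]$ have independent uniform entries in the first $m_j$ rows and zeros below. A nonzero vector has \emph{level} $j$ if its last nonzero symbol lies in $(n_{j-1},n_j]$. It is then a codeword with probability $q^{-m_j}$. Summing over levels, and applying the argument of \eqref{eq:gal} to each, we get
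\begin{equation}\label{eq:means}
\E A_w\le n\,e^{nG_s(w/n)},\qquad \E P_B\le n\,e^{n\rho\Lambda(\theta_\rho)}
\end{equation}
for all $w\ge1$, $\epsilon$ and $\rho$. Apply Markov's inequality to each $A_w$ and to the number of uncorrectable erasure patterns of each size. With probability $1-O(1/n)$, the code itself satisfies all the bounds \eqref{eq:means} with $n^3$ in place of the factor $n$. It then has rate $r+o(1)$ and no nonzero word of weight below $(\omega_0-o(1))n$.

\emph{2) The spectrum.} Fix $\omega\in(\omega_0,\bw)$. Let $u$ be the unique maximizer in \eqref{eq:Gs}, and let $x=\omega/u$. The derivative of $uh(\omega/u)$ in $u$ is $-\ln(1-x)$. Hence $u>\omega$, and the left derivative of $s$ satisfies
\begin{equation}\label{eq:slope}
q^{s'_-(u)}\le1/(1-x).
\end{equation}
Also $x<\bw$. This is clear if $u=1$, and otherwise it follows from $1/(1-x)\le q^{s'_+(u)}<q$. Therefore
\begin{equation}\label{eq:coll}
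\chi:=(1-x)^2+\frac{x^2}{q-1}<1-x .
\end{equation}
Let $j$ be the last index with $n_j\le un$. Let $\mathcal W$ be the set of vectors of level $j$ and weight $w=\lfloor\omega n\rfloor$, and let $X$ count the codewords in $\mathcal W$. Then $\E X=e^{nG_s(\omega)+o(n)}$.

If $v,v'\in\mathcal W$ are not proportional on $(n_{j-1},n_j]$, they are codewords independently. Otherwise, for some $\alpha\ne0$, the vector $v'-\alpha v$ is zero or has a level $i<j$. In the latter case, both are codewords with probability $q^{-m_i-m_j}$.

To count these pairs, draw the first $n_j$ symbols of a vector independently, each nonzero with probability $w/n_j$ and then uniform. For large $n$ the vector lies in $\mathcal W$ with probability at least $1/(2n+2)$, and given this it is uniform on $\mathcal W$. So the fraction of pairs with $v'=\alpha v$ on $(n_i,n_j]$ is at most $O(n^2)(\chi+o(1))^{n_j-n_i}$. Consequently,
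\[
\frac{\operatorname{Var}X}{(\E X)^2}\le\frac q{\E X}+O(n^2)\sum_{1\le i<j}q^{m_j-m_i}(\chi+o(1))^{n_j-n_i}.
\]
By convexity, $m_j-m_i\le s'_-(u)(n_j-n_i)+1$. By \eqref{eq:slope} and \eqref{eq:coll}, the right side is therefore $e^{-\Omega(\sqrt n)}$. As $u$ is continuous in $\omega$, this estimate is uniform on compact subintervals of $(\omega_0,\bw)$. Chebyshev's inequality, a union bound over the weights, and a diagonal choice give codes that attain $G_s$ and have the properties of part~1.

\emph{3) The exponent.} By \eqref{eq:conv}, only the lower bound remains. The function $\omega g(\rho)-\rho G_s(\omega)$ is continuous and convex in $\omega\in[\omega_0,\bw]$. By Lemma~\ref{lem:conc} it is concave in $\rho\in[0,1]$. It thus has a saddle point $(\omega^*,\rho^*)$, with value $\Eup_{G_s}(\epsilon)$. If $\rho^*=0$ there is nothing to prove.

If $\rho^*=1$, the value is the minimum of $\omega\ln(1/\epsilon)-G_s(\omega)$ over $[\omega_0,\bw]$. This is achieved by \eqref{eq:union} and part~1. Weights above $\bw n$ do not matter, because $G_s\le G_s(\bw)$.

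If $0<\rho^*<1$, then $G_s(\omega^*)=\omega^*g'(\rho^*)\ge\omega^*g'(1)>0$, so $\omega^*>\omega_0$. Hence $\omega^*$ minimizes the convex function $\omega\ln(1/\theta_{\rho^*})-G_s(\omega)$ over all of $[0,\bw]$. The value is then $-\rho^*\Lambda(\theta_{\rho^*})$, which is achieved by the second bound in \eqref{eq:means}.
\end{IEEEproof}

\section{Results for Specific Ensembles}

\subsection{Linear Random Parity-Check Codes}

For this ensemble, $E_G$ is Gallager's random coding exponent \cite[Th.~3]{PL}. It meets the sphere-packing bound when $\epsilon$ is at least $\epsilon_c=(1-r)/(1+(q-1)r)$. For $\epsilon<\epsilon_c$ it is strictly below that bound and equals
\[
E_0=(1-r)\ln q-\ln(1+(q-1)\epsilon).
\]
Theorem~\ref{thm:main} shows that it can remain optimal among linear codes in this range.

\begin{thm}\label{thm:rel}
Let $0<r<1$ and $\epsilon\le\epsilon_c$, and put
\[
\tau=\frac{(q-1)(1-\sqrt\epsilon)^2}{q(1+(q-1)\epsilon)}.
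\]
If $h(\tau)<r\ln q$, then every linear code $\C\subseteq\F_q^n$ of dimension at least $rn$ satisfies $P_B(\C,\epsilon)\ge e^{-nE_0-o(n)}$, uniformly in $\C$. Hence $E_0$ is the largest error exponent of linear codes, and of ensembles of linear codes, of rate at least $r$.
\end{thm}

\begin{IEEEproof}
We show that there is a weight $w$ with
\begin{equation}\label{eq:goal}
1\le w\le\mu(\epsilon)n+o(n),\qquad A_w\epsilon^w\ge e^{-nE_0-o(n)}.
\end{equation}
This suffices. Indeed, $\epsilon\le\epsilon_c$ means $p\le1-r$, so $c\,\mu(\epsilon)\le E_0$ by \eqref{eq:c}, and \eqref{eq:min} gives the theorem. Estimates like \eqref{eq:goal} are due to Kalai and Linial \cite{KL} and Litsyn \cite{Lit}. For completeness we derive it by the spectral method of \cite{BN}.

The Krawtchouk polynomials are defined by
\[
\sum_iK_i(w)y^i=(1+(q-1)y)^{n-w}(1-y)^w .
\]
We recall their standard properties \cite{MS,BN}. With $\nu_i=\binom ni(q-1)^i$, the polynomials $\hat K_i=K_i/\sqrt{\nu_i}$ are orthonormal for the weights $\nu_wq^{-n}$. Their products have nonnegative expansions in this basis. Multiplication by $K_1(w)=(q-1)n-qw$ is tridiagonal, with diagonal entries $(q-2)i$ and off-diagonal entries $\sqrt{(q-1)i(n-i+1)}$. Finally, $\sum_wA_wK_i(w)\ge0$ by the MacWilliams identities.

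Restrict the tridiagonal matrix to $\tau n-\sqrt n\le i\le\tau n$. Let $\lambda$ be its largest eigenvalue, and $(f_i)$ a nonnegative unit eigenvector. The row sums bound $\lambda$ from above and a constant test vector bounds it from below, giving
\begin{align*}
\lambda/n&=(q-2)\tau+2\sqrt{(q-1)\tau(1-\tau)}+o(1)\\
&=q-1-q\mu(\epsilon)+o(1).
\end{align*}
Let $\phi=\sum_if_i\hat K_i$. Then $(K_1-\lambda)\phi$ has a nonnegative expansion and is orthogonal to $\phi$. So $F=(K_1-\lambda+1)\phi^2$ has a nonnegative expansion with constant term $1$, and
\[
\sum_{w\ge0}A_wF(w)\ge|\C|\ge q^{rn}.
\]
The term $F(0)\le e^{nh(\tau)+o(n)}$ is negligible, and $F(w)\le0$ for $w>\mu(\epsilon)n+o(n)$. Hence some $w$ in the range of \eqref{eq:goal} satisfies
\begin{equation}\label{eq:Aphi}
A_w\phi(w)^2\ge q^{rn}e^{-o(n)}.
\end{equation}

It remains to bound $\phi(w)$. Let $t=\frac{1-\sqrt\epsilon}{1+(q-1)\sqrt\epsilon}$, so that
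\[
\sqrt\epsilon=\frac{1-t}{1+(q-1)t},\qquad \tau=\frac{(q-1)t^2}{1+(q-1)t^2}.
\]
On the circle $|y|=t$, with $\xi=1-\cos(\arg y)$, the squared modulus of the generating function is
\[
\big[(1+(q-1)t)^2-2(q-1)t\xi\big]^{n-w}\big[(1-t)^2+2t\xi\big]^w .
\]
Its logarithm is concave in $\xi$, and has nonpositive derivative at $\xi=0$ when $w\le\mu(\epsilon)n$. An excess of $o(n)$ in $w$ costs only a factor $e^{o(n)}$. Cauchy's estimate therefore gives
\[
K_i(w)^2\le t^{-2i}(1+(q-1)t)^{2n}\epsilon^we^{o(n)}.
\]
For the indices in use, $\nu_it^{2i}=(1+(q-1)t^2)^ne^{o(n)}$. Since
\[
\frac{(1+(q-1)t)^2}{1+(q-1)t^2}=\frac q{1+(q-1)\epsilon},
\]
we obtain $\phi(w)^2\le\epsilon^wq^n(1+(q-1)\epsilon)^{-n}e^{o(n)}$. Together with \eqref{eq:Aphi}, this proves \eqref{eq:goal}.
\end{IEEEproof}

\begin{remark}
For $q=2$, Theorem~\ref{thm:rel} covers an interval below $\epsilon_c$ at every rate. At $\epsilon=\epsilon_c$ we have $2\sqrt{\tau(1-\tau)}=r$, and the hypothesis follows from the standard inequality $h(\tau)<2\sqrt{\tau(1-\tau)}\ln2$ for $0<\tau<1/2$. It persists for nearby $\epsilon$ by continuity. For $r=1/2$ it holds on $[0.231,1/3]$. At the fixed erasure probability $\epsilon=1/2$, the theorem covers the rates $0.188\le r\le1/3$.
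\end{remark}

\subsection{Repetition Codes with Linear Random Precoders}

The following simple concatenation illustrates the distance between the bounds.

\begin{example}
Take a binary linear random parity-check code of length $n/2$ and rate $0.9$, and send each bit twice. By Chebyshev's inequality, typical codes attain
\[
G(\omega)=\tfrac12\big(h(\omega)-0.1\ln2\big).
\]
Here $\Lambda(\theta)=\frac12(\ln(1+\theta^2)-0.1\ln2)$. Its derivative with respect to $\ln(1+\theta)$ is $\theta(1+\theta)/(1+\theta^2)$, which increases strictly from $0$ to $1$ on $[0,1]$. Hence
\[
s(u)=\frac1{\ln2}\max_{0\le\theta\le1}[u\ln(1+\theta)-\Lambda(\theta)]
\]
is a profile, and $G=G_s$ on $[0,1/2]$ by \eqref{eq:Lam} and Legendre duality.

Numerically, the hypothesis of Corollary~\ref{cor:exact} holds for $\epsilon\le0.21$, so the spectrum determines the exponent there. At $\epsilon=0.25$, numerical evaluation gives
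\[
E_G\approx0.0044,\qquad \Eup_G\approx0.0062,
\]
while the converse that follows from \cite{HSS} is about $0.017$. By Theorem~\ref{thm:shape}, some codes with this shape have exponent exactly $\Eup_G$.
\end{example}

\section{Conclusions}

The multiplicity of a single weight limits the erasure error exponent of a linear code to the value \eqref{eq:V}. This limit is attained at every relative weight up to $1-q^{-\epsilon}$, and for every spectral shape generated by a profile. It shows that the bound of Paolini and Liva is exact at low noise, and it determines the best exponent of binary linear codes on part of the range below the critical erasure probability. We have not shown that $\Eup_G$ is attained for shapes outside the family $G_s$. By Remark~\ref{rem:ens}, applying the converse to ensembles such as fixed-rate Raptor codes requires their typical spectrum, which has not been computed here.

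\end{document}
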